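# Minimizing Separable Convex Objectives on Arbitrarily Directed Trees: Deterministic Linear Time on the Word RAM and Sublinear Reoptimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jackson and Roundy minimize a separable convex function under the order constraints of an arbitrarily directed tree in $O(N\log N)$ time, not counting at most $2N$ one-variable minimizations. We strengthen their theorem in two ways, for costs that are finite and convex on a common open interval.

First, if the one-variable minimizers can be compared through keys that fit in a constant number of machine words, the problem is solvable on a word RAM in deterministic worst-case $O(N)$ time, not counting $8N+o(N)$ such minimizations. For integer data of word size, this solves production planning, least squares isotonic regression and total variation denoising on trees exactly in $O(N)$ time overall.

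Second, with no assumption on word size, the optimal solution on a forest can be maintained while costs are changed and arcs are inserted or deleted. Each change takes $O(\sqrt N\log^3N)$ worst-case time and $O(\log^2N)$ minimizations. Any coordinate of the solution can then be read in $O(\log N)$ time.

Keywords: production planning, isotonic regression, total variation, linear-time algorithms, dynamic trees.

## 1. INTRODUCTION

Let $G$ be a directed graph on $N$ nodes whose undirected version is a tree. We study the problem

$$(P_G)\qquad \text{minimize}\ \sum_{n} f_n(T_n)\quad\text{subject to}\quad T_m\ge T_n\ \text{ for every arc } (m,n),$$

where the $f_n$ are convex. The choice $f_n(T)=K_n/T+g_nT$ gives the reorder interval problem of multi-stage production planning, denoted $PP_G$. Quadratic costs give isotonic regression.

Jackson and Roundy (1989, Theorem 6.1) solve $P_G$ in $O(N)$ space and $O(N\log N)$ time, apart from at most $2N$ *side computations* of the form

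$$\underset{T}{\text{minimize}}\ \sum_{n\in C}f_n(T),\tag{1.1}$$

where $C$ is a set of nodes. Pardalos and Xue (1999) obtain $O(N\log N)$ time for isotonic regression on rooted trees. Kolmogorov, Pock and Rolínek (2016) obtain it for total variation on trees with piecewise quadratic costs. On a path, they obtain $O(N)$ for quadratic costs and $O(N\log\log N)$ for piecewise linear costs. Stout (2015) gives a linear algorithm on rooted trees for the nonseparable $L_\infty$ criterion. For exact least squares or production planning on general trees, $O(N\log N)$ is the best published bound we know. We know of no published way to reoptimize after an arbitrary change in sublinear time.

We prove two results, both for costs that are finite and convex on a common open interval.

1. **Linear time (Theorem 6.3).** Suppose that the solutions of (1.1) have order-preserving keys of $O(1)$ words. Then $P_G$ is solvable on a word RAM in deterministic $O(N)$ time and space, apart from $8N+o(N)$ side computations. The word length may be arbitrarily large relative to $\log N$. For $PP_G$ and for least squares with word-size integer data, each side computation takes constant time (Corollary 6.4).

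2. **Reoptimization (Theorem 7.1).** On a forest, replacing a cost function or inserting or deleting an arc takes $O(\sqrt N\log^3N)$ worst-case time and $O(\log^2N)$ side computations. The solution is held implicitly, and any coordinate is available in $O(\log N)$ time. This result only compares solutions of (1.1), so it applies to arbitrary real data.

The first bound is optimal, but it uses word operations. We do not prove a linear bound for algorithms that can only compare real numbers. Our constant in the number of side computations is also larger than that of Jackson and Roundy.

Their algorithm solves the subproblem of every rooted subtree. Kolmogorov et al. point out that methods of this kind face a barrier like that of sorting. We use their algorithm only on very small pieces of the tree. Larger pieces are combined by computing at most four thresholds per join, using a search that examines few of the values inside the pieces. The same thresholds give the reoptimization result, because a change invalidates only $O(\log N)$ of them.

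Several ingredients are borrowed. The description of the solution by minimum closed sets is classical; see Hochbaum and Queyranne (2003). The hierarchy of pieces is a top tree (Alstrup et al., 2005). The threshold search is a parametric search in the manner of Megiddo (1979), with the selection rule of Frederickson and Johnson (1982). Separate treatment of small pieces goes back to Gabow and Tarjan (1985) and Frederickson (1985). Fredman and Willard (1994) used constant-time operations on small sets of keys to find minimum spanning trees in linear time.

Section 2 states the assumptions. Section 3 describes conditional solutions on pieces. Section 4 gives the algorithm, Section 5 proves it correct, and Section 6 bounds its running time. Section 7 treats reoptimization, and Section 8 concludes.

## 2. ASSUMPTIONS

ASSUMPTION 2.1: Every $f_n$ is finite and convex on an open interval $I=(\bot,\top)$, whose endpoints may be infinite.

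For $PP_G$ take $I=(0,\infty)$. We require neither unique minimizers nor the strict monotonicity assumed by Jackson and Roundy.

Let $d_n$ be the right derivative of $f_n$, and put $d(C,\lambda)=\sum_{n\in C}d_n(\lambda)$. For nonempty $C$, define

$$T(C)=\inf\{\lambda\in I:\ d(C,\lambda)\ge0\},\qquad \inf\emptyset=\top.$$

This is the least solution of (1.1) when there is one, and an endpoint of $I$ otherwise. Since $d(C,\cdot)$ is nondecreasing and right-continuous,

$$d(C,\lambda)<0\iff\lambda<T(C)\qquad(\lambda\in I).\tag{2.1}$$

Derivatives appear only in the proofs.

ASSUMPTION 2.2: Each node has a *handle* $h_n$ in an abelian group. Handles are added and subtracted in constant time and space. A side computation returns $T(C)$ from $h(C)=\sum_{n\in C}h_n$. Returned values can be compared with one another, and with $\bot$ and $\top$, in constant time.

For $PP_G$ take $h_n=(K_n,g_n)$. The use of handles does not restrict the objective. In general a handle can be a formal sum, stored as a record pointing to its two operands, from which the side computation recovers $C$.

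ASSUMPTION 2.3 (used only for the linear time bound): The machine is a word RAM with word length $W\ge\log_2N$ and the usual arithmetic, shift and Boolean instructions. Each value $T(C)$, and each of $\bot$ and $\top$, comes with an integer key of $O(W)$ bits. Keys compare exactly as the values do.

## 3. CONDITIONAL SOLUTIONS ON PIECES OF THE TREE

Assume $N\ge2$. A *piece* $P$ is a nonempty connected set of arcs with at most two *boundary nodes*, that is, nodes incident both to an arc in $P$ and to an arc outside $P$. Write $\partial P$ for the boundary nodes, $P^\circ$ for the other nodes of $P$, and $|P|$ for the number of arcs. The whole tree is a piece without boundary.

A node set $X$ is *closed in $P$* if $n\in X$ implies $m\in X$ for every arc $(m,n)\in P$. A *state* of $P$ is a set $s\subseteq\partial P$. It is *feasible* if $s\cup X$ is closed in $P$ for some $X\subseteq P^\circ$.

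Fix a feasible $s$ and $\lambda\in I$. The sets $X$ just described are closed under union and intersection, and so are those among them that minimize $d(X,\lambda)$. Let $X_P(s,\lambda)$ be the least minimizer.

LEMMA 3.1: If $s\subseteq s'$ are feasible and $\lambda\ge\lambda'$, then $X_P(s,\lambda)\subseteq X_P(s',\lambda')$. For each $n\in P^\circ$ there is a *conditional value* $T_n^{P,s}\in[\bot,\top]$ such that

$$n\in X_P(s,\lambda)\iff\lambda<T_n^{P,s}\qquad(\lambda\in I).$$

PROOF: Put $X=X_P(s,\lambda)$ and $X'=X_P(s',\lambda')$. The set $X\cup X'$ is admissible for $s'$, so $d(X\setminus X',\lambda')\ge0$. Hence $d(X\setminus X',\lambda)\ge0$. The set $X\cap X'$ is admissible for $s$ and is therefore also a minimizer. Since $X$ is least, $X\subseteq X'$.

By this monotonicity, $X_P(s,\cdot)$ equals a fixed set $X^+\subseteq X$ just to the right of $\lambda$. Right-continuity of the $d_n$ makes $X^+$ a minimizer at $\lambda$, so $X^+=X$. Thus $X_P(s,\cdot)$ is nonincreasing and right-continuous, which gives the second claim. □

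The lemma applies equally to any subtree regarded as a problem by itself. Write $T^*_n=T_n^{G,\emptyset}$.

PROPOSITION 3.2: For every $[a,b]\subset I$, truncating $T^*$ to $[a,b]$ gives an optimal solution of $P_G$ with the added bounds $a\le T_n\le b$. In particular, $T^*$ solves $P_G$ if its coordinates lie in $I$. If $P_G$ has a unique solution with coordinates in $I$, that solution is $T^*$.

PROOF: A vector with coordinates in $[a,b]$ is feasible exactly when its level sets $\{n:T_n>\lambda\}$ are closed. Its cost is

$$\sum_nf_n(a)+\int_a^b d(\{n:T_n>\lambda\},\lambda)\,d\lambda .$$

The truncation of $T^*$ minimizes the integrand at every $\lambda\in[a,b)$. For the other claims, take $[a,b]$ to contain the relevant points in its interior. □

To solve $P_G$ will mean to compute $T^*$. A coordinate of $T^*$ can be an endpoint of $I$, as when a setup cost vanishes.

LEMMA 3.3: Let $Q\subseteq P$ be pieces and let $X=X_P(s,\lambda)$. Then

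$$X\cap Q^\circ=X_Q\big((X\cup s)\cap\partial Q,\ \lambda\big).$$

PROOF: Every arc incident to $Q^\circ$ belongs to $Q$. Replacing the left side by the right side within $X$ therefore gives an admissible set of no greater weight. So the left side is a minimizer for $Q$ and contains the right side. The replacement is then a minimizer contained in $X$, and so equals $X$. □

A *hierarchy* is a binary tree of pieces. Its root is $G$, its leaves are the arcs, and every other piece $P$ is the arc-disjoint union of its two children $P_1,P_2$. The children share exactly one node $z$. If $z\notin\partial P$, we call $z$ the *pivot* of $P$ and define the *thresholds*

$$\theta(P,s)=T_z^{P,s}.$$

The set $P^\circ$ is the disjoint union of $P_1^\circ$, $P_2^\circ$ and the pivot, if there is one.

Call $t\subseteq\partial P_1\cup\partial P_2$ *allowed* if its restrictions to both children are feasible. For such $t$ put

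$$Y(t,\lambda)=X_{P_1}(t\cap\partial P_1,\lambda)\cup X_{P_2}(t\cap\partial P_2,\lambda).$$

If $P$ has no pivot, then $s$ is feasible exactly when it is allowed, and $X_P(s,\lambda)=Y(s,\lambda)$. If $P$ has pivot $z$, then $s$ is feasible exactly when $s$ or $s\cup\{z\}$ is allowed. In that case Lemma 3.3 gives

$$X_P(s,\lambda)=\begin{cases}\{z\}\cup Y(s\cup\{z\},\lambda)&\text{if }\lambda<\theta(P,s),\\ Y(s,\lambda)&\text{otherwise.}\end{cases}\tag{3.1}$$

If only $s$ is allowed, then $\theta(P,s)=\bot$. If only $s\cup\{z\}$ is allowed, then $\theta(P,s)=\top$.

PROPOSITION 3.4: Suppose that both $s$ and $s\cup\{z\}$ are allowed, and put

$$\Delta(\lambda)=\{z\}\cup\big(Y(s\cup\{z\},\lambda)\setminus Y(s,\lambda)\big).$$

Then $h(\Delta(\lambda))=h_z+h(Y(s\cup\{z\},\lambda))-h(Y(s,\lambda))$, and for $\lambda\in I$,

$$\lambda<\theta(P,s)\iff\lambda<T(\Delta(\lambda)).$$

PROOF: By Lemma 3.1, the two alternatives in (3.1) are nested, with difference $\Delta(\lambda)$. This gives the formula for the handle. The larger alternative is the least minimizer exactly when $d(\Delta(\lambda),\lambda)<0$. Now apply (2.1). □

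PROPOSITION 3.5: Let $s_0$ be a feasible state of a piece $R$. Put $\tau_n=T_n^{R,s_0}$ on $R^\circ$, $\tau_n=\top$ on $s_0$, and $\tau_n=\bot$ on $\partial R\setminus s_0$. For every piece $Q\subseteq R$ and every $n\in Q^\circ$,

$$\tau_n=\max_{s\text{ feasible for }Q}\ \min\Big(\{T_n^{Q,s}\}\cup\{\tau_u:u\in s\}\Big).\tag{3.2}$$

PROOF: Fix $\lambda\in I$ and put $s(\lambda)=\{u\in\partial Q:\tau_u>\lambda\}$. By Lemma 3.3, this state is feasible, and $\tau_n>\lambda$ exactly when $n\in X_Q(s(\lambda),\lambda)$. By Lemma 3.1, this holds exactly when $n\in X_Q(s,\lambda)$ for some feasible $s\subseteq s(\lambda)$. That is the condition for the right side of (3.2) to exceed $\lambda$. □

As an example, take $PP_G$ with $P_1=\{(p,z),(z,v)\}$, $P_2=\{(z,q)\}$ and $\partial P=\{p,q\}$. Let $K_z=20$, $K_v=40$ and $g_z=g_v=1$. The state $\{q\}$ is infeasible. The states $\emptyset$ and $\{p,q\}$ have thresholds $\bot$ and $\top$. For the state $\{p\}$, we have $\Delta(\lambda)=\{z,v\}$ when $\lambda^2<40$, and the threshold is $\sqrt{30}$. Formula (3.2) becomes $T_z^*=\max(T_q^*,\min(T_p^*,\sqrt{30}))$.

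## 4. THE PIECE ALGORITHM

The first subroutine is the algorithm of Jackson and Roundy, written in the message form of Kolmogorov et al. Root the tree anywhere. A node $n$ with parent $p$ is *upper* if $(n,p)$ is an arc, and *lower* otherwise. The root counts as lower.

Each processed node $n$ holds two group elements $L_n,R_n$ and a set $E_n$ of *events*. An event consists of a position in $I$ and an increment in the group.

ALGORITHM 4.1: Solve a small tree.

*Input*: A directed tree and its handles.

*Output*: Its solution $T^*$.

*Method*: Process the nodes in postorder. At node $n$, set $L_n=h_n+\sum_cL_c$, $R_n=h_n+\sum_cR_c$ and $E_n=\bigcup_cE_c$, where $c$ ranges over the children of $n$.

If $n$ is upper:

1. Set $H\leftarrow L_n$ and $a\leftarrow\bot$. Below, $T(H)$ denotes the side computation on the handle $H$.
2. While $E_n$ is nonempty and its least position $\kappa$ satisfies $\kappa\le T(H)$: remove all events at $\kappa$, add their increments to $H$, and set $a\leftarrow\kappa$.
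3. Set $t_n=\max(a,T(H))$. If $t_n\in I$, set $L_n\leftarrow0$ and insert the event $(t_n,H)$. If $t_n=\top$, set $L_n,R_n\leftarrow0$.

If $n$ is lower:

1. Set $H\leftarrow R_n$ and $b\leftarrow\top$.
2. While $E_n$ is nonempty and its greatest position $\kappa$ satisfies $\kappa\ge T(H)$: remove all events at $\kappa$, subtract their increments from $H$, and set $b\leftarrow\kappa$.
3. Set $t_n=\min(b,T(H))$. If $t_n\in I$, set $R_n\leftarrow0$ and insert the event $(t_n,-H)$. If $t_n=\bot$, set $L_n,R_n\leftarrow0$.

Finally, set $T_n^*=t_n$ at the root. Proceeding downward, set $T_n^*=\max(T_p^*,t_n)$ if $n$ is upper, and $T_n^*=\min(T_p^*,t_n)$ if $n$ is lower.

A *table* of a piece $Q$ contains, for each feasible state $s$, the nodes of $Q^\circ$ sorted by their values $T_n^{Q,s}$, together with the handle of every suffix of this list. Binary search in the table returns $h(X_Q(s,\lambda))$.

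A *frontier* of $P$ is a family of descendants of $P$ that partition its arcs and have tables. Suppose that the thresholds of all pieces strictly between $P$ and the frontier are known. Then $h(Y(t,\lambda))$ can be found by descending from the children of $P$. Apply (3.1) at each piece above the frontier, and search the table of each frontier piece. We call this an *evaluation*.

An evaluation uses $\lambda$ only in tests "$\lambda<\kappa$", where $\kappa$ is a stored threshold or table value. These stored numbers are the *candidates*. They form sorted lists, with each threshold forming a list of length one.

ALGORITHM 4.2: Find a threshold.

*Input*: A piece $P$ with pivot $z$, a state $s$ such that $s$ and $s\cup\{z\}$ are allowed, a frontier of $P$, and the thresholds between $P$ and that frontier.

*Output*: $\theta(P,s)$.

*Method*:

1. Set $a\leftarrow\bot$ and $b\leftarrow\top$. A candidate is *live* if it lies in $(a,b)$.
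2. While live candidates remain:
   - Take a median of the live part of each list, weighted by the length of that part. Let $\lambda$ be a weighted median of these medians.
   - Find $h(\Delta(\lambda))$ by two evaluations.
   - If $\lambda<T(\Delta(\lambda))$, set $a\leftarrow\lambda$. Otherwise set $b\leftarrow\lambda$.
3. Perform the two evaluations with $\lambda=a$, obtaining the handle of a set $\Delta$. Return $\min(b,\max(a,T(\Delta)))$.

The main algorithm builds its hierarchy in rounds, starting from the single arcs. Each round joins disjoint pairs of current pieces. The pieces present after round $i$ form *level $i$*. Put $\beta=23/24$.

LEMMA 4.3: In $O(N)$ time one can build a hierarchy with $O(\log N)$ rounds in which level $i$ has at most $\max(1,\beta^iN)$ pieces, each with at most $2^i$ arcs.

PROOF: Appendix A.

Define

$$i_1=\lceil50\log_2\log_2N\rceil,\qquad i_0=\lceil50\log_2i_1\rceil.$$

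Since $\beta^{50}<1/8$,

$$\beta^{i_1}\le(\log_2N)^{-3},\qquad\beta^{i_0}\le i_1^{-3}.\tag{4.1}$$

We have not tried to make the constants small. We take $N$ larger than a suitable constant, and solve smaller instances by Algorithm 4.1.

ALGORITHM 4.4: Solve $P_G$. (The Piece Algorithm.)

*Input*: $G$ and its handles.

*Output*: $T^*$.

*Method*:

1. Build the hierarchy of Lemma 4.3, and determine the feasible states of every piece from the leaves upward.
2. For each piece $Q$ of level $i_0$ and each feasible state $s$, find the conditional values as follows. Give the value $\top$ to nodes with a directed path in $Q$ to $s$. Give the value $\bot$ to nodes reachable in $Q$ from $\partial Q\setminus s$. Apply Algorithm 4.1 to each tree of the remaining forest. Then build the table of $Q$.
3. Find the thresholds of the pieces formed in rounds $i_0+1,\dots,i_1$, in that order, using level $i_0$ as the frontier.
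4. For each piece of level $i_1$ and each feasible state, find the conditional values by applying (3.2) downward to level $i_0$. Then build the table of the piece.
5. Find the thresholds of the pieces formed in all later rounds, in order, using level $i_1$ as the frontier.
6. Find $T^*$ by applying (3.2) downward from $G$ to level $i_1$.

## 5. VALIDITY OF THE PIECE ALGORITHM

PROPOSITION 5.1: On a tree with $k$ nodes, Algorithm 4.1 returns $T^*$ using at most $2k$ side computations.

PROOF: Consider the subtree rooted at $n$ as a problem by itself, and let $t_n'$ be the solution value at $n$. Let $X_n^1(\lambda)$ be the least minimum-weight closed set among those containing $n$. Let $X_n^0(\lambda)$ be the same among those omitting $n$.

An upper child $c$ contributes $X_c^1$ to $X_n^1$, and a lower child contributes $X_c^0$ to $X_n^0$. In the other two cases $c$ is unconstrained by $n$. It then contributes $X_c^1$ if $\lambda<t_c'$, and $X_c^0$ otherwise. By induction, $X_n^0\subseteq X_n^1$, and their difference is

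$$D_n(\lambda)=\{n\}\cup\bigcup_c\widehat D_c(\lambda).$$

Here $\widehat D_c(\lambda)=D_c(\lambda)$ if $c$ is upper and $\lambda\ge t_c'$, or if $c$ is lower and $\lambda<t_c'$. Otherwise $\widehat D_c(\lambda)=\emptyset$. As in Proposition 3.4,

$$\lambda<t_n'\iff\lambda<T(D_n(\lambda)).\tag{5.1}$$

We show by induction that, after $n$ is processed, the following hold:

- $t_n=t_n'$;
- $h(\widehat D_n(\lambda))$ is $L_n$ plus the increments of the events of $E_n$ at positions at most $\lambda$;
- $R_n$ is $L_n$ plus all the increments.

By the induction hypothesis, the initial values of $L_n,R_n,E_n$ represent $h(D_n(\lambda))$ in this way.

Let $n$ be upper. Let $\kappa$ be the least remaining position, or $\top$ if none remains. Step 2 maintains that $t_n'\ge a$ and that $H=h(D_n(\lambda))$ on $[a,\kappa)\cap I$. Indeed, if $T(H)\ge\kappa$, then (5.1) gives $t_n'\ge\kappa$. When the loop stops, (5.1) gives $t_n'=\max(a,T(H))$. Step 3 replaces the represented function by zero to the left of $t_n$, as the definition of $\widehat D_n$ requires.

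Let $n$ be lower. Let $\kappa$ be the greatest remaining position, or $\bot$ if none remains. Step 2 maintains that $t_n'\le b$ and that $H=h(D_n(\lambda))$ on $[\kappa,b)\cap I$. If $T(H)\le\kappa$, then (5.1) gives $t_n'\le\kappa$. When the loop stops, $t_n'=\min(b,T(H))$. Step 3 replaces the function by zero from $t_n$ onward.

Now consider the least minimum-weight closed set of the whole tree at $\lambda$. An upper node $n$ belongs to it exactly when its parent does or $\lambda<t_n$. A lower node other than the root belongs to it exactly when its parent does and $\lambda<t_n$. This proves the final pass correct.

Each node needs one side computation, plus one for each iteration of its loop. Each iteration removes an event, and at most $k$ events are ever created. □

PROPOSITION 5.2: Algorithm 4.2 returns $\theta(P,s)$ using $O(\log|P|)$ iterations and side computations.

PROOF: Proposition 3.4 shows that $a\le\theta(P,s)\le b$ throughout.

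Lists holding at least half of the live candidates have medians at most $\lambda$. So at least a quarter of the live candidates are at most $\lambda$. Likewise, at least a quarter are at least $\lambda$. Each iteration therefore removes at least a quarter of them, and initially there are $O(|P|)$.

At termination no candidate lies in $(a,b)$. For every $\lambda\in[a,b)\cap I$, each test "$\lambda<\kappa$" then has the same outcome as "$a<\kappa$". Hence $\Delta(\lambda)=\Delta$ on this interval, and there $\lambda<\theta(P,s)$ exactly when $\lambda<T(\Delta)$. This identifies the returned value with $\theta(P,s)$. □

THEOREM 5.3: Under Assumptions 2.1 and 2.2, Algorithm 4.4 returns $T^*$.

PROOF: In Step 2, the nodes given $\top$ must belong to every closed extension of $s$, and those given $\bot$ to none. Arcs between these nodes and the remaining forest impose no further condition. Proposition 5.1 therefore gives the conditional values.

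Steps 3 and 5 are correct by induction on the rounds. Each threshold either is $\bot$ or $\top$ by the remark after (3.1), or is given by Proposition 5.2.

In Steps 4 and 6, every boundary node of a descendant piece is either a boundary node of the starting piece or the pivot of an ancestor. Its value is thus known before it is needed. Every node whose value is sought is either a pivot above the frontier or interior to a frontier piece. Proposition 3.5 supplies that value. □

## 6. IMPLEMENTATION AND RUNNING TIME

### 6.1 Data Structures and Operations

We use the following result of Pătraşcu and Thorup (2014). On a word RAM, a set of $k$ integers of $W$ bits, with $W\ge\log k$, can be maintained deterministically in $O(k)$ space. Insertion, deletion, rank and select each take $O(1+\log k/\log W)$ time.

Keys of $O(W)$ bits are handled by simulating a longer word, and ties are broken by appending a node index. Under Assumption 2.3, all four operations therefore take constant time on sets of size $(\log N)^{O(1)}$. In particular, such sets can be sorted in linear time.

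LEMMA 6.1: Under Assumptions 2.1–2.3, after $o(N)$ preprocessing, Algorithm 4.1 takes $O(k)$ time on any tree with $k\le2^{i_0}+1$ nodes, apart from side computations.

PROOF: Number the nodes in postorder. The subtree rooted at $n$ is then an interval $[\sigma(n),n]$. Label each event with the node that created it. While $n$ is being processed, $E_n$ consists of exactly those surviving events whose labels are at least $\sigma(n)$. The unions of event sets therefore require no work.

Keep all surviving events in one Pătraşcu–Thorup structure, ordered by position. Also keep their labels, in the same order, packed in a single word. This takes $O(2^{i_0}i_0)=(\log\log N)^{O(1)}$ bits. An insertion or deletion updates the word by one rank query and a constant number of shifts and masks.

The extreme events of $E_n$ correspond to the first and last labels in this word that are at least $\sigma(n)$. We find them in a lookup array indexed by the word and by $\sigma(n)$. The array has $N^{o(1)}$ entries and is built once, in $o(N)$ time. Each of the $O(k)$ operations on events thus takes constant time. □

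LEMMA 6.2: Suppose that the frontier has $q$ pieces, each with at most $k$ arcs. Under Assumptions 2.1 and 2.2, Algorithm 4.2 takes $O(q\log(2k)\log|P|)$ time, apart from side computations.

PROOF: There are fewer than $q$ pieces above the frontier, and there are $O(q)$ lists. An evaluation takes $O(q\log(2k))$ time. So does locating the live part of every list by binary search. A weighted median is found in $O(q)$ time by linear-time selection (Blum et al., 1973). Proposition 5.2 bounds the number of iterations. □

THEOREM 6.3: Under Assumptions 2.1–2.3, the Piece Algorithm solves $P_G$ on an arbitrarily directed tree in deterministic worst-case $O(N)$ time and space, apart from $8N+o(N)$ side computations.

PROOF: Step 1 takes $O(N)$ time. Every piece has at most four states, and the pieces of one level have disjoint interiors. By Lemma 6.1 and Proposition 5.1, Step 2 takes $O(N)$ time and at most $8N$ side computations.

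Steps 4 and 6 spend constant time per node and state, apart from sorting. The lists sorted in Steps 2 and 4 have length at most $2^{i_1}+1=(\log N)^{O(1)}$ and total length $O(N)$. All sorting therefore takes $O(N)$ time.

In Step 3, the pieces formed in one round are arc-disjoint. Their frontiers contain at most $\beta^{i_0}N$ pieces in total. By Lemma 6.2, a round takes $O(\beta^{i_0}N\,i_0i_1)$ time. There are at most $i_1$ rounds, so by (4.1) the step takes

$$O(\beta^{i_0}N\,i_0i_1^2)=O(Ni_0/i_1)=O(N)$$

time. It involves at most $\beta^{i_0}N$ joins, each needing $O(i_1)$ side computations. The total number is $o(N)$.

Similarly, the $O(\log N)$ rounds of Step 5 take

$$O(\beta^{i_1}N\,i_1\log^2N)=O(Ni_1/\log N)=O(N)$$

time and $O(\beta^{i_1}N\log N)=o(N)$ side computations.

The space used is bounded by the running time. □

### 6.2 Overall Running Time: Production Planning and Regression

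COROLLARY 6.4: On the word RAM of Assumption 2.3, the following problems with integer data of $O(W)$ bits are solvable exactly in deterministic $O(N)$ time, including all side computations:

(a) $PP_G$ on an arbitrarily directed tree, with $K_n,g_n\ge0$ and $K_n+g_n>0$;

(b) minimization of $\frac12\sum_nw_n(T_n-y_n)^2$, with $w_n>0$, under the constraints of an arbitrarily directed tree;

(c) unconstrained minimization of $\frac12\sum_nw_n(T_n-y_n)^2+\sum_{e=\{m,n\}}c_e|T_m-T_n|$ on a tree, with $w_n,c_e>0$.

In (a), the squared reorder intervals are returned, as fractions or as $0$ or $\infty$.

PROOF: In (a), $T(C)^2=\sum_CK_n/\sum_Cg_n$. In (b), $T(C)=\sum_Cw_ny_n/\sum_Cw_n$. In both cases a handle is the pair of numerator and denominator.

For (c), subdivide each edge $e=\{m,n\}$ by a node $z$ with arcs $(z,m)$ and $(z,n)$. Give $z$ the cost $2c_eT_z$, and add $-c_eT$ to the costs of $m$ and $n$. Since $|x-y|=2\max(x,y)-x-y$, this is an equivalent instance of $P_G$ on $2N-1$ nodes, and it has a unique solution. Here $d(C,\lambda)=v\lambda-u$ for additive integers $u$ and $v\ge0$. Thus $T(C)=u/v$ if $v>0$. If $v=0$, then $T(C)$ is $\bot$ when $u\le0$, and $\top$ otherwise.

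In all three cases the sums have absolute value below $2^B$ for some $B=O(W)$. Two distinct fractions with such denominators differ by more than $2^{-2B}$. Hence $\lfloor2^{2B}u/v\rfloor$ is an exact order-preserving key for $u/v$. It is computed in constant time by arithmetic on a constant number of words. Reserve extreme keys for $\bot$ and $\top$, and keep each fraction with its key for output. Theorem 6.3 now applies. □

## 7. REOPTIMIZATION

We now let $G$ be a forest on a fixed set of $N$ nodes. An *update* replaces one $f_n$ and its handle, deletes an arc, or inserts an arc between two different trees. Reversing an arc takes two updates. Assumption 2.3 is not needed in this section.

We use the top trees of Alstrup et al. (2005, Theorem 1). They maintain, in linear space, a hierarchy of height $O(\log N)$ for each tree of a forest. An arc insertion or deletion destroys and creates $O(\log N)$ pieces and takes $O(\log N)$ worst-case time. Pieces are split and joined only at the roots of the current hierarchies.

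THEOREM 7.1: Under Assumptions 2.1 and 2.2, the solution $T^*$ of $P_G$ on a forest can be maintained deterministically in $O(N)$ space with the following worst-case bounds.

(a) An update takes $O(\sqrt N\log^3N)$ time and $O(\log^2N)$ side computations.

(b) Any one coordinate of $T^*$ is returned in $O(\log N)$ time, and all coordinates in $O(N)$ time, with no side computation.

(c) Initialization takes $O(N\log^2N)$ time and $O(N\log N)$ side computations.

PROOF: Put $k=\lceil\sqrt N\log_2N\rceil$. Call a piece *large* if it has more than $k$ arcs, and *small* otherwise. Pieces at the same depth are arc-disjoint, so there are $O((N/k)\log N)=O(\sqrt N)$ large pieces. Consequently, the maximal small descendants of a large piece number $O(\sqrt N)$.

For every piece, store its size, boundary, feasible states and thresholds. With each boundary node store the number of its arcs that lie in the piece. The boundary of a union can then be found in constant time. Store a table for every single arc, and for every small piece whose parent is large. The latter pieces are arc-disjoint, so the total space is $O(N)$. An isolated node simply stores $T(\{n\})$.

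To perform an update, first modify the hierarchy. Then mark every newly created piece. Next consider the node whose cost changed, or each endpoint of the inserted or deleted arc. Choose an arc at that node that is present both before and after the update, if there is one. Mark that arc and all its ancestors. In all, $O(\log N)$ pieces are marked, and every ancestor of a marked piece is marked.

The thresholds and table of a piece depend only on its arcs, its boundary and the costs of its interior nodes. For a surviving piece, these can change only if an affected node is interior to it before or after the update. Such a piece contains the arc chosen at that node, so it is marked. All data of unmarked pieces therefore remain valid.

Process the marked pieces from the leaves upward, as follows.

- For a single arc, rebuild its table in constant time with $O(1)$ side computations, as in Step 2 of Algorithm 4.4.
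- For any other small piece, find its thresholds using its single arcs as the frontier. By Lemma 6.2 this takes $O(k\log N)$ time.
- For a large piece, first build the tables of its small children. Formula (3.2) gives their conditional values in $O(k)$ time with no side computation, and comparison sorting takes $O(k\log k)$ time. Then find its thresholds using its maximal small descendants as the frontier. Each of these has a valid table, because its parent is either unmarked, already processed, or the current piece. By Lemma 6.2 the search takes $O(\sqrt N\log^2N)$ time.

Discard the $O(\log N)$ tables that are no longer required, and the temporary handles used in the searches. Each marked piece costs $O(\sqrt N\log^2N)$ time and, by Proposition 5.2, $O(\log N)$ side computations. This proves (a).

To find $T_n^*$, apply (3.2) along the path from the root of the hierarchy to an arc incident to $n$. Each step takes constant time. Applying (3.2) throughout the hierarchies gives all coordinates. This proves (b).

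For (c), build the hierarchies by arc insertions. Find all thresholds from the leaves upward, using single arcs as frontiers, and then build the required tables. Since $\sum_P|P|=O(N\log N)$ and there are $O(N)$ pieces, the bounds follow from Lemma 6.2 and Proposition 5.2. □

We do not claim that the exponent $1/2$ is optimal. The next result shows, however, that a polylogarithmic bound would have strong consequences.

PROPOSITION 7.2: For every $n\times n$ zero–one matrix $A$ there is a least squares instance on a rooted tree of depth two, with $O(n^2)$ nodes, that has the following property. For any zero–one row vector $x$, the product $xA$ can be found using $O(n)$ cost updates, $O(n)$ exact coordinate queries and $O(n)$ further arithmetic operations.

PROOF: Appendix B.

Thus polylogarithmic updates and queries, after near-linear initialization, would multiply two zero–one matrices in $n^2(\log n)^{O(1)}$ time. No such algorithm is known.

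## 8. CONCLUSIONS

For convex costs on a common interval and word-size keys, the $O(N\log N)$ bound of Jackson and Roundy can be replaced by a deterministic $O(N)$ bound, while the number of side computations remains linear. Without any assumption on word size, the solution can be maintained under cost and arc changes in $O(\sqrt N\log^3N)$ time and $O(\log^2N)$ side computations per change.

The linear bound relies on word operations only to order small sets of keys. We have not removed that reliance. The soft heap methods of Berendsohn, Gorbachev and Kozma (2026) evaluate a prescribed sequence of heap operations with linearly many comparisons. They do not apply directly here, because the deletions in Algorithm 4.1 depend on the data.

## APPENDIX A

PROOF OF LEMMA 4.3: This is the standard contraction underlying topology trees and top trees [1, 4]. We include a proof of the form needed here.

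Suppose that the current level has $m\ge2$ pieces. Form a tree $\Gamma$ with one edge for each piece. The edge joins the two boundary nodes of the piece, or joins its only boundary node to a new leaf.

Call two edges at a node $z$ *compatible* if $z$ has degree two, or if one of the two edges ends in a leaf. The union of the corresponding pieces then has at most two boundary nodes. Choose a maximal family of disjoint compatible pairs, and join each pair. This takes $O(m)$ time, by visiting each node and pairing greedily there.

More than half of the nodes of $\Gamma$ have degree at most two. Hence at least $m/4$ edges are incident to such nodes. Consider an unpaired edge among these. If it ends in a leaf, let $z$ be its other end. Otherwise let $z$ be an end of degree two. The edge has a compatible partner at $z$, and by maximality that partner is paired. Charge the unpaired edge to this partner.

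At most one charge is made at each node $z$. This is clear if $z$ has degree two. At any other node only leaf edges make charges, and two unpaired leaf edges there would be compatible. So each paired edge receives at most two charges.

If there are $p$ pairs, it follows that $m/4\le3\cdot2p$. The next level therefore has at most $m-m/24=\beta m$ pieces. The largest piece at most doubles in size in each round, and the times of the rounds form a geometric series. □

## APPENDIX B

PROOF OF PROPOSITION 7.2: The reduction follows the general pattern of Henzinger et al. (2015).

Take a root $r$ with arcs to row nodes $1,\dots,n$. For every entry $A_{ij}=1$, attach a leaf by an arc from row node $i$, and give it the cost $\frac12(T-j)^2$. Give row node $i$ the cost $\frac12(T-y_i)^2$. Given $x$, use $n$ updates to set $y_i=n+1$ if $x_i=1$, and $y_i=-n^2$ otherwise.

With $T_r=\lambda$ fixed, the optimal cost of the subtree at $i$ has derivative

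$$\min\Big(0,\ \lambda-y_i+\sum_jA_{ij}\min(0,\lambda-j)\Big).$$

For $0\le\lambda\le n+1$, the second argument is nonpositive when $x_i=1$ and nonnegative when $x_i=0$. On this interval the derivatives therefore sum to

$$F(\lambda)=\sum_ix_i\Big(\lambda-n-1+\sum_jA_{ij}\min(0,\lambda-j)\Big),$$

and $-3n^3\le F(\lambda)\le0$.

Give the root the cost $12n^3(T-y)^2$. For $0\le y\le n+\frac78$, it follows that

$$T_r^*\in[y,y+\tfrac18]\qquad\text{and}\qquad F(T_r^*)=24n^3(y-T_r^*).$$

For each $j=1,\dots,n+1$, set $y=j-\frac34$ and then $y=j-\frac12$, and query $T_r^*$ each time. This gives the values of $F$ at two distinct points of $(j-1,j)$. On that interval $F$ is affine, with slope

$$\sum_ix_i+\sum_{l\ge j}(xA)_l .$$

The differences of consecutive slopes are the entries of $xA$. □
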